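\documentclass[a4paper,12pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem*{theorem}{Theorem}
\newtheorem{claim}{Claim}
\renewcommand{\theclaim}{\Alph{claim}}

\title{Optimal Strategy in the Werewolf Game without a Prophet: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of Wang's theorem on the Werewolf Game without a prophet, played with public votes, random tie-breaking and group payoffs. The ``random strategy+'' induces a Perfect Bayesian Equilibrium (PBE) and is optimal for both groups. Against the citizens' prescribed play it does at least as well as the ``random strategy'', and the werewolves never gain by killing one of their own. The proof rests on one observation: after linear interpolation in the number of werewolves, a round of play only rescales the argument of the winning probability, apart from one exceptional value. For the game with a prophet, we rederive the optimal revelation rule when all other play is fixed. We show that this rule and the fixed play need not form an equilibrium if the number of werewolves is uncertain, and we leave the case of a known number open.
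\end{abstract}

\section{Introduction}
\subsection{Game Description}
In the \textit{Werewolf Game}, or \textit{Mafia Game}, a group of werewolves who know one another hides among citizens who know only their own roles. The werewolves kill one player each night, and the whole table votes one player out each day. One citizen may be a \textit{prophet}, who learns the affiliation of one player per night.

With no prophet, the natural defence is to draw the day's victim by lot. When the two groups are equal in size, however, the werewolves can ignore the lot and force a tie. This paper concerns the strategy obtained by adding that option.

\subsection{Literature Review}
\textit{Braverman} et al.\ (2008) introduced the lottery used below. They argued that the citizens cannot improve on it, since the werewolves can imitate citizens. \textit{Yao} (2008) derived bounds from the resulting recursion. \textit{Migda\l} (2010) solved the recursion, proved monotonicity in the number of werewolves by adding a player of undetermined role, and proved a parity effect by induction.

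\textit{Wang} (2024) added the tie-forcing move and called the result the ``random strategy+''. The main result of that paper, in its Section~3, is that this strategy improves on the random one, excludes self-killing, is optimal for both groups and induces a PBE. The argument uses an affine expansion in one boundary value, difference identities, a three-term comparison with small cases left to enumeration, and a separate two-case induction for the parity effect. The citizens' optimality is argued informally, and deviations from the voting rule other than tie-forcing are not evaluated.

\textit{Knight} (2026) studies the related game \textit{The Traitors}, which has individual payoffs and no joint lottery. He obtains a weak PBE for a single Traitor by checking one-shot deviations. We use the same standard principle, and also his rule that a player awaiting punishment is spared at night.

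Our contribution is a simpler and complete proof of Wang's result. Identity \eqref{eq:scale} gives monotonicity, the comparison of the two strategies and the parity effect in a few lines each. Self-killing needs no computation, because it has the same effect as having started the night with one werewolf fewer. The equilibrium check needs no beliefs, because no player could gain even by knowing every role. Such equilibria are called \textit{belief-free}; see \textit{H\"orner} and \textit{Lovo} (2009). The recursion and the strategy are Wang's, the imitation idea is that of Braverman et al., and the parity induction is Migda\l's in a shorter form.

Section~4 treats Wang's second topic, the game with a prophet. There we prove the optimality of the revelation rule against fixed play. We do not prove the accompanying equilibrium assertion, which fails when the number of werewolves is uncertain.

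\section{Background of the Werewolf Game}
\subsection{Role Set Configuration and Role Assignment}
Roles are dealt uniformly at random to $n$ numbered seats, $m$ of which receive werewolves. Citizens other than the prophet are \textit{villagers}. Each player wants to maximize the probability that their group wins. The werewolves act as a single player, and each citizen acts separately.

\subsection{Gameplay Process}
Play begins at night, when the werewolves kill any one player. By day, all living players make simultaneous public announcements from a finite set of messages, each of which can be read as an integer. They then vote simultaneously and publicly, and may vote for themselves. A player with the most votes is eliminated, with ties broken uniformly at random. The roles of the dead stay hidden. A group wins when the other is extinct.

\section{Game without a prophet}
The \textit{random strategy+} consists of the following rules.
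\begin{itemize}
\item \textbf{Target.} Each of the $N$ living players announces a uniformly random residue modulo $N$. The sum selects the day's \textit{target} by lottery, unless there is a living suspect, in which case the suspect is the target.
\item \textbf{Vote.} Everyone votes for the target, with two exceptions. If the target is a werewolf and the werewolves hold at least half the votes, they go \textit{all-in}: they all vote for one citizen. If $N=2$, each player votes for the other.
\item \textbf{Suspect.} The lowest-numbered survivor who did not vote for the target, if there is one, is the \textit{suspect} for the next day.
\item \textbf{Night.} The werewolves kill a uniformly random citizen, sparing the suspect if they can.
\end{itemize}
The \textit{random strategy} differs only in that the werewolves go all-in only with a strict majority. Let $w(n,m)$ and $v(n,m)$ be the werewolves' winning probabilities under these two strategies, at nightfall with $n$ players, $m$ werewolves and no suspect.

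\begin{theorem}
In the game without a prophet, let $1\le m<n$.
\begin{enumerate}[label=\textup{(\alph*)}]
\item $w(n,m)\ge v(n,m)$, with strict inequality exactly when $n$ is odd and $2\le m<n/2$.
\item Under the random strategy+, neither a citizen nor the werewolf group can gain by deviating after any history, whatever their beliefs. In particular, it induces a PBE.
\item The strategy is optimal for both groups. The citizens' rules hold every werewolf strategy to at most $w(n,m)$. Against any strategies of the citizens, the werewolves have a reply that wins with probability at least $w(n,m)$.
\item Against the citizens' rules, a self-kill at $(n,m)$ with no suspect leaves the werewolves at most $w(n,m-1)$. This is strictly less than $w(n,m)$ whenever $m\le\lceil n/2\rceil$.
\item $w(2k,m)>w(2k-1,m)$ for $k\ge4$ and $1\le m<k$.
\end{enumerate}
\end{theorem}

Parts (a) and (d) are Wang's two dominance statements. As in that paper, the comparisons are made against the citizens' prescribed play. The range in (d) is sharp, since for larger $m$ the werewolves win surely even after a self-kill.

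\subsubsection*{The recursion as a rescaling}
Both $w$ and $v$ vanish at $m=0$. Both equal $1$ for $m\ge n/2$, when the night kill ends the game or gives the werewolves a lasting majority; we keep the value $1$ for all larger $m$. In the other cases the lottery picks a werewolf with probability $m/(n-1)$, so
\begin{equation}\label{eq:rec}
v(n,m)=\Bigl(1-\frac m{n-1}\Bigr)v(n-2,m)+\frac m{n-1}\,v(n-2,m-1).
\end{equation}
The same reasoning applies to $w$, unless the vote is $m$ against $m$ with $m\ge2$. There a citizen target loses the game for the citizens. A werewolf target obliges them to win $m$ ties in a row, since each all-in vote supplies the next suspect. Hence
\begin{equation}\label{eq:tie}
w(2m+1,m)=1-2^{-m-1}\qquad(m\ge2).
\end{equation}
These values obey \eqref{eq:rec} for $m\ge3$. So $w$ obeys \eqref{eq:rec} except that $w(5,2)=7/8$, whereas $v(5,2)=3/4$.

Let $w_n$ and $v_n$ be the functions on $[0,\infty)$ that interpolate $w(n,\cdot)$ and $v(n,\cdot)$ linearly between consecutive integers. Thus $w_1(x)=w_2(x)=\min(x,1)$. The right side of \eqref{eq:rec} is just $v_{n-2}$ evaluated at $m-m/(n-1)$. For $n\ge3$ and integers $m\ge0$, we therefore have
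\begin{equation}\label{eq:scale}
\boxed{\;w_n(m)=w_{n-2}(c_nm),\qquad c_n=\frac{n-2}{n-1},\qquad\text{except that }w_5(2)=\frac78.\;}
\end{equation}
The same holds for $v$ with no exception. This includes the range $m\ge k:=\lceil n/2\rceil$, where both sides are $1$, because
\begin{equation}\label{eq:points}
c_n(k-1)<k-1\le c_nk.
\end{equation}

It follows by induction that
\begin{equation}\label{eq:mono}
w_n\text{ is strictly increasing on }[0,\lceil n/2\rceil]\text{ and equals $1$ from there on.}
\end{equation}
Indeed, the points $0,c_n,\dots,c_nk$ increase, and by \eqref{eq:points} only the last reaches the region where $w_{n-2}$ is constant. The exception does no harm, since $w_5$ takes the values $0,\frac38,\frac78,1$.

\begin{proof}[Proof of (a)]
The difference $d_n=w_n-v_n$ satisfies $d_n(m)=d_{n-2}(c_nm)$, except that $d_5(2)=1/8$. So $d_n\ge0$ always, and $d_n=0$ if $n$ is even or $n\le3$. For odd $n\ge5$, it is positive exactly on $(1,\lceil n/2\rceil)$. This is clear for $n=5$, and it propagates by \eqref{eq:points} and $c_n<1<2c_n$.
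\end{proof}

\begin{proof}[Proof of (b)]
Consider a vote among $N\ge3$ players, $m$ of them werewolves. Let $W(m)$ and $C(m)$ be the werewolves' winning probabilities when the target is a werewolf and a citizen, respectively. Then
\begin{equation}\label{eq:order}
w_{N-1}(m-1)\le W(m)\le C(m)=w_{N-1}(m).
\end{equation}
For $m<N/2$ the first inequality is an equality, and the second is \eqref{eq:mono}. For $m=N/2$ we have $W(m)=1-2^{-m}$ and $C(m)=1$; use \eqref{eq:tie}, or $w_3(1)=1/2$. For $m>N/2$ both values are $1$.

Thus $W(1)\le C(1)\le W(2)\le C(2)\le\cdots$, and a lottery gives an average of $W(m)$ and $C(m)$. With a given number of living players, the werewolves therefore have these weak preferences at daybreak:
\begin{quote}
\textit{more werewolves first; then a citizen suspect over no suspect, and no suspect over a werewolf suspect.}
\end{quote}
This also holds for $N=2$, where one against one is worth $1/2$ whoever the target is. The ranking of suspects holds at nightfall too, since the prescribed kill either wins the game or spares the suspect.

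Now suppose that all roles are known to everyone. In a finite multistage game with observed actions, a profile is subgame perfect if no player gains by deviating at one stage and conforming afterwards (\textit{Fudenberg} and \textit{Tirole} (1991), Section~4.2). We check each stage.

\textit{Night.} The only moves that change the value are killing a werewolf and killing a citizen suspect. By the ranking, neither helps.

\textit{Announcements.} The other group contributes an independent uniform residue, so a deviator cannot change the law of the target.

\textit{Vote.} There are three cases.
\begin{itemize}
\item The werewolves hold a strict majority. They win surely, whatever a citizen does.
\item The groups are equal and the citizens are due to vote for a werewolf. A citizen who defects breaks the tie and loses the game. If the werewolves do not unite against one citizen, they surely lose a member and create no citizen suspect. This yields at most $w_{N-1}(m-1)\le W(m)$, or $0$ if $N=2$.
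\item Otherwise $N\ge3$ and everyone is due to vote for the target. If the groups are equal, the werewolves already win surely. A dissenting citizen, or a dissenting minority of werewolves, cannot save the target. Dissent can then only make a member of the dissenter's own group the suspect, which does not help that group.
\end{itemize}
So no deviation pays for any assignment of roles. The prescribed strategies use only information that the players actually have. Averaging over assignments shows that they are sequentially rational under any beliefs, including those given by Bayes' rule.
\end{proof}

\begin{proof}[Proof of (c)]
The first bound is contained in (b). For the second, fix the strategy that each seat would use as a citizen. Let the werewolves kill uniformly random citizens, and let each of them speak and vote as a citizen in that seat would. They continue until the first vote at which they hold at least half the seats. From that vote on, they vote as a bloc against a citizen.

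Condition on the random choices built into the seats' strategies. Up to that vote, the likelihood of the public history depends on the deal only through the roles of the dead. Given the history and those roles, the living werewolves thus form a uniformly random subset, while the vote each seat would cast as a citizen is fixed. So the number of werewolves evolves exactly as under the lottery.

It remains to compare the chances at that vote. A strict majority wins, and one against one wins with probability at least $1/2$. With $m$ against $m$ and $m\ge2$, the citizens must win $m$ ties, and the first tie requires them all to vote for the same werewolf. Call an $m$-set of seats \textit{good} if, as citizens, its members would all vote for the same seat outside it. If all good sets point to one seat, that seat must hold a werewolf, which has probability $1/2$. Otherwise there are exactly two good sets, complementary to each other, and the citizens form one of them with probability $2/\binom{2m}{m}<1/2$. So the citizens win with probability at most $2^{-m-1}$, which matches \eqref{eq:tie}.
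\end{proof}

\begin{proof}[Proof of (d)]
A self-kill at $(n,m)$ leaves $n-1$ players and $m-1$ werewolves, exactly as an ordinary kill at $(n,m-1)$ does. By (b), the best continuation is worth $w(n,m-1)$. Now apply \eqref{eq:mono}.
\end{proof}

\begin{proof}[Proof of (e)]
At $m=1,2,3$, identity \eqref{eq:scale} gives the values $\frac{16}{35},\frac{27}{35},\frac{33}{35}$ for $w_8$ and the smaller values $\frac5{16},\frac{17}{24},\frac{15}{16}$ for $w_7$. If the assertion holds for $k$, then $w_{2k}\ge w_{2k-1}$ on $[0,\infty)$. For $1\le m\le k$ we have $c_{2k+1}m<c_{2k+2}m<k$, so \eqref{eq:scale} and \eqref{eq:mono} give
\[
w_{2k+2}(m)=w_{2k}(c_{2k+2}m)\ge w_{2k-1}(c_{2k+2}m)>w_{2k-1}(c_{2k+1}m)=w_{2k+1}(m).\qedhere
\]
\end{proof}

\section{Game with a Prophet}
\subsection{Game under honesty rule}
Under Wang's \textit{honesty rule} nobody can impersonate the prophet, so her report is believed. Wang then fixes the following pattern of play. While she hides, everyone follows the random strategy+, and each night she checks a uniformly random unchecked player, if any is left. After she reveals her results, the named werewolves are targeted first, and the lottery omits her and the named villagers. The werewolves kill her first and the named villagers next, and go all-in as before. Her only decision is when to reveal.

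\subsection{Optimal revelation}
A \textit{node} $z$ is the full state of the game on a morning when she must decide. Let $s(z)$ be the citizens' winning probability if she reveals. If she hides, let $e(z)$ be the probability that she never decides again and the citizens win. Let $T_o(z,z')$ be the probability that she observes $o$ and next decides at $z'$. For a nonnegative row vector $\alpha$ of weights on nodes, put $R(0)=0$ and
\begin{equation}\label{eq:bellman}
R(\alpha)=\max\Bigl\{\alpha s,\ \ \alpha e+\sum_oR(\alpha T_o)\Bigr\}.
\end{equation}
The recursion terminates because each round removes two players.

\begin{claim}\label{cl:stop}
With all other play fixed as above, $R(\alpha)$ is the largest winning probability the prophet can achieve from any belief $\alpha$. Any rule that takes a maximizing branch of \eqref{eq:bellman} at her current belief is optimal.
\end{claim}

\begin{proof}
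A plan either reveals now, earning $\alpha s$, or hides and specifies a further plan for each observation $o$. In the second case it earns $\alpha e$ plus the payoffs of those plans at the weights $\alpha T_o$. These plans can be optimized separately, so induction on the number of living players gives \eqref{eq:bellman}. Randomizing only averages over plans. Finally, $\alpha T_o$ is proportional to her posterior, and rescaling the weights does not change the maximizing branch.
\end{proof}

This is Wang's recursion in matrix form, and the argument is the standard one for partially observed control (\textit{Smallwood} and \textit{Sondik} (1973)). It needs no list of the transition probabilities.

To pass from this rule to a PBE, Wang's Claim~2 asserts that self-killing is still strictly dominated. Its proof relies on a monotonicity property that is stated without proof for arbitrary information sets. Section~2.1 of that paper allows the role set to be uncertain, with a commonly known distribution. In that generality the assertion is false.

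\begin{claim}\label{cl:fail}
For all large $n$, there is a prior on the number of werewolves with the following property. Against any rule from Claim~\ref{cl:stop}, a werewolf group of some size in the support of the prior strictly gains by a self-kill on the first night.
\end{claim}

The proof is in the Appendix. The Theorem does not depend on this section.

\section{Conclusion}
Without a prophet, the analysis reduces to the rescaling \eqref{eq:scale}. Its monotonicity orders all the positions that a deviation can produce, which makes beliefs irrelevant to the equilibrium. With a prophet, beliefs do matter, and the werewolves can sometimes exploit them by reducing their own number. We have not determined whether a self-kill can pay against the optimal revelation rule when the initial number of werewolves is public.

\section*{Appendix}
\subsection*{Proof of Claim~\ref{cl:fail}}
We need two estimates for the game without a prophet:
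\begin{equation}\label{eq:est}
1/N\le w(N,1)=o(1),\qquad 1-w(N,m)=O(\sqrt N/m).
\end{equation}
The first follows from $w(N,1)=c_Nc_{N-2}\cdots$. For the second, summing \eqref{eq:rec} over $m$ shows that $S_N=\sum_{m\ge0}(1-v(N,m))$ satisfies $S_N=\frac N{N-1}S_{N-2}$. So $S_N=O(\sqrt N)$, and $m(1-w(N,m))\le S_N$ by (a) and \eqref{eq:mono}.

Let $M$ be the initial number of werewolves, and put $a=\lfloor n^{4/5}\rfloor$ and $b=\lfloor n^{9/10}\rfloor$. Give each value $a\le M<b$ prior probability $2^{-n}$, and split the rest equally between $M=1$ and $M=b$. Fix a rule $g$ from Claim~\ref{cl:stop}. Let $F(k)$ be the citizens' winning probability under $g$, given $M=k$.

\medskip\noindent\textbf{Step 1: $F(b)$ is bounded away from zero.}
Compare $g$ with the rule of revealing on day $D=\lfloor(1-e^{-6})n/2\rfloor$. If $M=1$, this rule wins with probability at least $1-w(n,1)=1-o(1)$, since the werewolf's daily risk is never below that of the plain lottery.

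Let $M=b$, and continue play formally to day $D$ even if the werewolves die out. By symmetry among the citizens, the prophet is alive on that day with probability at least $e^{-6}-o(1)$. Condition on the roles of the successive victims, with the prophet not among them. Each dying villager is then uniform among the living ones, so deaths preserve the expected fraction of living villagers who are unchecked. The total decrease of this fraction caused by checks thus has expectation at most $1$.

If some living player is unchecked on day $D$, she made a check every night, and at most $b$ checks found werewolves. The total decrease is then at least
\[
\sum_{t=1}^{D}\frac1{n-2t+2}-O(b/n)=3-o(1).
\]
By Markov's inequality, all the other living players are checked with conditional probability at least $1/2$. Revealing then wins surely, as the werewolves are a minority. Since $g$ does at least as well as this rule on average over the prior, $F(b)\ge e^{-6}/2-o(1)$.

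\medskip\noindent\textbf{Step 2: $F(a)=o(1)$.}
Consider the play in which she keeps hiding. Let $E_j$ be the event that the game reaches day $j$ with her and all $j$ checked players alive, and that the last of them is the only werewolf among them.

During the first $n^{1/4}$ rounds, she or a checked player dies with probability $O(n^{-1/2})$. If $M=a$, each check in that period finds a werewolf with conditional probability $(1+o(1))n^{-1/5}$. So, given $M=a$, with probability $1-o(1)$ some $E_j$ with $n^{3/20}\le j\le n^{1/4}$ occurs. For such $j$,
\[
\Pr(E_j\mid M=1)\ge\frac{1-o(1)}n,\qquad
\Pr(E_j\mid M=b)\le\bigl(1-\tfrac12n^{-1/10}\bigr)^{j-1}\le e^{-n^{1/20}/3}.
\]
The other values of $M$ have total prior probability at most $n2^{-n}$. By symmetry of the seats, her posterior on $M$ is the same at every history in $E_j$, and it gives $M\ne1$ probability $o(n^{-2})$.

At such a history, revealing loses with probability $o(n^{-2})$. Hiding loses with probability at least $(1-o(1))n^{-2}$: she is voted out with probability at least $1/n$, and then a lone werewolf wins with probability at least $1/n$ by \eqref{eq:est}. So $g$ reveals there, if it has not done so earlier.

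Given $M=a$, she therefore reveals by day $n^{1/4}$ with probability $1-o(1)$. Within $n^{1/4}+1$ further rounds, she and everyone she named are dead. What remains is a game without a prophet, with at least $a-O(n^{1/4})$ werewolves. By \eqref{eq:est}, $F(a)=o(1)$.

\medskip\noindent\textbf{Step 3: some self-kill pays.}
Suppose that $k$ werewolves, where $a<k\le b$, kill a uniformly random member on the first night and then follow the pattern. Let $F'(k)$ be the citizens' winning probability. Relabel the victim as a villager. This gives the game with $k-1$ werewolves, conditioned on the first victim not being the prophet, which is an event of probability $1-O(1/n)$. The two plays agree unless she checks the victim that night, which has probability $O(1/n)$. Hence $F'(k)\le F(k-1)+O(1/n)$, uniformly in $k$.

If none of these self-kills were profitable, we would have $F(k)\le F'(k)$ for all $a<k\le b$. Summing gives $F(b)\le F(a)+O(b/n)=o(1)$, which contradicts Step~1 for large $n$.\qed

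\end{document}
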